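\documentclass[12pt]{article}
\usepackage[top=27mm, bottom=27mm, left=22mm, right=22mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\spn}{span}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{At which list sizes can a code attain the Singleton-type bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a linear code of rate $R$ \emph{$L$-optimal} if it is list-decodable with list size $L$ from the relative radius $\frac{L}{L+1}(1-R)$ of the Singleton-type bound. Suppose that the field has more than $L$ elements and that $L+1$ divides the redundancy. Goldberg, Shangguan and Tamo, and independently Roth, showed that an $L$-optimal code is then MDS, that is, $1$-optimal. We ask at which other list sizes it has to be optimal, and find a sharp threshold in the rate: for $j\le L$ it is $j$-optimal, even in the average-radius sense, whenever $R\le 1/(1+(j-1)(L+1))$.

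For fixed list sizes, long codes and sufficiently large fields, there are no other implications. In this regime we determine all the sets of list sizes, up to any fixed bound, at which a code of a given rational rate can be optimal. At rates above $1/5$, every finite set of integers greater than one is the exact set of list sizes at which some MDS code fails to be optimal. In the same regime, $L$-optimality is equivalent to Roth's higher-order MDS property exactly when $R\le 1/L^2$.

Lastly, we show that the same threshold holds asymptotically for large subcodes of nonlinear codes over growing alphabets.
\end{abstract}

\section{Introduction}

A single code can be decoded with many different list sizes, and for each of them a Singleton-type bound limits the decoding radius. This paper studies how attaining one of these bounds affects the others.

Write $d(x,y)$ for the Hamming distance. An $[n,k]_q$ code is a $k$-dimensional subspace of $\F_q^n$. Its rate is $R=k/n$, and it is MDS if distinct codewords agree on at most $k-1$ coordinates. The rate of an arbitrary code $C\subseteq[q]^n$ is $\log_q|C|/n$.

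\begin{definition}
A code $C\subseteq[q]^n$ is \emph{$(r,L)$ list-decodable} if no Hamming ball of radius $rn$ contains $L+1$ codewords. It is \emph{$(r,L)$ average-radius list-decodable} if $\sum_{h=0}^{L}d(y,c^h)>(L+1)rn$ for all $y\in[q]^n$ and all distinct $c^0,\ldots,c^L\in C$.
\end{definition}

\paragraph{The Singleton-type bound.} For a rate $R\in(0,1)$ put
$$r_L=\frac{L}{L+1}(1-R),\qquad \alpha_L=1-r_L=R+\frac{1-R}{L+1}.$$
The bound of Shangguan and Tamo \cite{ST}, as sharpened in \cite{GST,Roth}, says that for fixed $R,L$ and large $n$, a linear code of rate $R$ cannot be decoded from more than $r_Ln$ errors with lists of size $L$.

\begin{definition}
A linear code of rate $R$ is \emph{$L$-optimal} if it is $(r_L,L)$ list-decodable. Following \cite{Roth}, it is \emph{$L$-MDS} if it is $(r_L,L)$ average-radius list-decodable.
\end{definition}

Every $L$-MDS code is $L$-optimal, and $1$-MDS means MDS. Brakensiek, Gopi and Makam \cite{BGM} proved that generic Reed--Solomon codes are $L$-MDS for all $L$, so all of the bounds can be attained at once.

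\paragraph{From one list size to another.} Goldberg, Shangguan and Tamo \cite[Section 6]{GST} showed that good list-decodability forces good unique decodability. For arbitrary codes near the bound, over large alphabets, they found a large subcode that is nearly MDS. For linear codes they proved the following, which was obtained independently by Roth.

\begin{theorem}[{\cite[Corollary 6.6]{GST}, \cite[Theorem 3]{Roth}}]\label{thm:known}
If $L<q$ and $(L+1)\mid(n-k)$, then every $L$-optimal $[n,k]_q$ code is MDS.
\end{theorem}

Optimality at list size $L$ thus passes down to list size one, which suggests the following question.

\begin{question}\label{que}
Must an $L$-optimal code be optimal at the list sizes between $1$ and $L$? More generally, which sets occur as the set of list sizes at which a code is optimal?
\end{question}

The closest earlier work is that of Roth \cite{Roth}. For the average radius he showed that, at every rate, an MDS code that is $L$-MDS with $L\le k$ is $j$-MDS for all $j\le L$ \cite[Theorem 11]{Roth}. He also showed that such implications can fail when $L$ exceeds the length. For instance, there is a $[6,2]_5$ code that is $7$-MDS but not $3$-optimal, and an $[8,4]_7$ code that is $50$-optimal but not $50$-MDS \cite[Examples 6 and 2]{Roth}. We are not aware of earlier work on Question~\ref{que} for fixed list sizes and growing length.

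\subsection{Summary of main results}

The answer depends on the rate, through the inequality
\begin{equation}\label{eq:threshold}
jR\le\alpha_L,\qquad\text{equivalently}\qquad R\le\frac{1}{1+(j-1)(L+1)}.
\end{equation}
For $j=1$ it always holds, in agreement with Theorem~\ref{thm:known}.

\paragraph{At low rates optimality is inherited.} Our first result strengthens the conclusion of Theorem~\ref{thm:known} under the same assumptions.

\begin{theorem}\label{thm:inherit}
Let $L<q$, $1\le k<n$ and $(L+1)\mid(n-k)$. Then every $L$-optimal $[n,k]_q$ code is $j$-MDS for every $j\le L$ with $j(k-1)\le k+\frac{n-k}{L+1}$. In particular, this holds for every $j\le L$ that satisfies \eqref{eq:threshold}.
\end{theorem}

\paragraph{Nothing else is inherited.} Our main result constructs codes that miss the bound by $\Omega(n)$ errors at finitely many prescribed list sizes, and are optimal at all the others.

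\begin{theorem}\label{thm:main}
Let $R\in(0,1)$ be rational, let $m\ge1$ be an integer, and let $T$ be a finite, possibly empty, set of integers greater than $m$. Suppose that
\begin{equation}\label{eq:hyp}
(m+1)R>\alpha_L\qquad\text{for every $L>m$ with $L\notin T$.}
\end{equation}
Then there is $\eta>0$ such that for all large $n$ with $Rn\in\mathbb N$ and all prime powers $q\ge q_0(n)$, some $[n,Rn]_q$ code has the following properties.
\begin{enumerate}
\item It is $j$-MDS for every $j\le m$, and it is not $(m+1)$-MDS.
\item It is $L$-optimal for every positive integer $L\notin T$.
\item For every $j\in T$, it is not $(r_j-\eta,j)$ list-decodable.
\end{enumerate}
\end{theorem}

For example, if $R>1/5$ then any finite set $T$ of integers greater than one is allowed: take $m=1$ if $2\in T$, and $m=2$ otherwise. So there are MDS codes that are optimal at every list size except $2$. Together, the two theorems answer Question~\ref{que}.

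\begin{corollary}\label{cor:classification}
Fix a rational $R\in(0,1)$ and an integer $M\ge1$. Let $n$ be large, with $Rn\in\mathbb N$ and $(M+1)!\mid(1-R)n$, and let $q\ge q_0(n)$ be a prime power. A set $S\subseteq\{1,\ldots,M\}$ equals $\{L\le M: C\text{ is $L$-optimal}\}$ for some $[n,Rn]_q$ code $C$ if and only if
$$L\in S,\quad 1\le j<L,\quad jR\le\alpha_L\qquad\Longrightarrow\qquad j\in S.$$
\end{corollary}

\paragraph{Ordinary radius versus average radius.} A code is $j$-MDS for all $j\le L$ if and only if its dual is a higher-order MDS code of type $\mathrm{MDS}(L+1)$ \cite[Theorem 1.12]{BGM}. This equivalence links list-decoding to maximally recoverable tensor codes, but it concerns the average radius only. For example, the field size bound of \cite{BDG} for $\mathrm{MDS}(3)$ codes needed a separate argument for the ordinary radius. We determine when the distinction matters.

\begin{corollary}\label{cor:average}
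Fix a rational $R\in(0,1)$ and an integer $L\ge2$. Let $n$ be large, with $Rn\in\mathbb N$ and $(L+1)\mid(1-R)n$, and let $q\ge q_0(n)$ be a prime power. If $R\le1/L^2$, then an $[n,Rn]_q$ code is $L$-optimal if and only if it is $L$-MDS, and if and only if its dual is $\mathrm{MDS}(L+1)$. If $R>1/L^2$, then some $[n,Rn]_q$ code is optimal at every list size but is not $L$-MDS.
\end{corollary}

\paragraph{Nonlinear codes have the same threshold.} Consider codes over growing alphabets that approach the bound for list size $L$. We show that after a vanishing fraction of their codewords is deleted, they approach the bound for every $j\le L$ that satisfies \eqref{eq:threshold}. The case $j=1$ corresponds to \cite[Corollary 6.2]{GST}. When \eqref{eq:threshold} fails and $j<L$, it can happen that no subcode of constant density does so. See Theorem~\ref{thm:general} and Proposition~\ref{prop:dense}.

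\begin{remark}
The codes in Theorem~\ref{thm:main} are not explicit, and we do not optimize $q_0(n)$. Large fields are unavoidable, since attaining the bound for a fixed $L\ge2$ requires $q=2^{\Omega(n)}$ \cite{AGL}. We do not know which sets $S$ are realized by Reed--Solomon codes.
\end{remark}

\subsection{Organization}
Section~\ref{sec:prelim} restates list-decoding in terms of agreement patterns. Section~\ref{sec:inherit} proves Theorem~\ref{thm:inherit}. Section~\ref{sec:construction} proves Theorem~\ref{thm:main} and the two corollaries. Section~\ref{sec:general} treats nonlinear codes.

\section{Preliminaries and notations}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. Superscripts index vectors and subscripts index their coordinates.

A \emph{pattern} on a finite set $J$ is a family $(A_h)_{h\in J}$ of subsets of $[n]$. For $x\in[n]$ put $E_x=\{h\in J:x\in A_h\}$. As in \cite{ST}, the \emph{weight} of $I\subseteq J$ is
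$$\wt(I)=\sum_{h\in I}|A_h|-\Big|\bigcup_{h\in I}A_h\Big|=\sum_{x\in[n]}\max\{|E_x\cap I|-1,0\},$$
and the weight of the pattern is $\wt(J)$. A coordinate is \emph{private} if it lies in exactly one of the sets. Private coordinates do not affect the weight. A tuple of words $(c^h)_{h\in J}$ \emph{fits} the pattern if $c^h$ and $c^{h'}$ agree on $A_h\cap A_{h'}$ for all $h,h'$. Equivalently, some word $y$ agrees with each $c^h$ on $A_h$.

\begin{lemma}\label{lem:pattern}
Let $c^0,\ldots,c^L$ be words of length $n$, and let $0\le t\le n$ be an integer.
\begin{enumerate}
\item The words lie in a ball of radius $t$ if and only if they fit a pattern of weight at least $Ln-(L+1)t$ whose sets have size at most $n-t$.
\item The minimum of $\sum_h d(y,c^h)$ over all $y$ equals $Ln$ minus the largest weight of a pattern that the words fit.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given the center $y$, let $A_h$ consist of $n-t$ coordinates on which $c^h$ agrees with $y$. The weight is at least $(L+1)(n-t)-n=Ln-(L+1)t$. Conversely, the bound on the weight says that at least $\sum_h(n-t-|A_h|)$ coordinates lie in none of the sets. Use them as private coordinates to bring every set to size $n-t$, and let $y$ agree with each $c^h$ on $A_h$.

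(2) If $A_h$ is the set where $c^h$ agrees with $y$, then $\sum_h d(y,c^h)=(L+1)n-\sum_h|A_h|\ge Ln-\wt(J)$. Conversely, given a pattern that the words fit, add all unused coordinates to $A_0$. A word $y$ that agrees with each $c^h$ on $A_h$ then has $\sum_h d(y,c^h)\le Ln-\wt(J)$.
\end{proof}

So an $[n,k]_q$ code fails to be $L$-MDS exactly when $L+1$ distinct codewords fit a pattern of weight at least $Lk$. If $(L+1)\mid(n-k)$, it fails to be $L$-optimal exactly when the sets of such a pattern can also be taken of size at most $\alpha_Ln$. This cap on the sizes decreases with $L$, and it is the source of the threshold.

\section{Optimality is inherited at low rates}\label{sec:inherit}

We enlarge a bad list one codeword at a time, as Roth does for the average radius \cite[Theorem 11]{Roth}. Here the cap has to be respected at every step.

\begin{proof}[Proof of Theorem~\ref{thm:inherit}]
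By Theorem~\ref{thm:known} the code is MDS. If $k=1$, distinct codewords fit only patterns of weight zero and the theorem is immediate. So let $k\ge2$, and put $a=\frac{n-k}{L+1}\ge1$. Call $s$ distinct codewords \emph{heavy} if they fit a pattern of weight at least $(s-1)k$ whose sets have size at most $k+a$. By Lemma~\ref{lem:pattern}(1), no $L+1$ codewords are heavy.

\begin{claim}\label{claim:grow}
If $2\le s\le L$ and some $s$ codewords are heavy, then some $s+1$ codewords are heavy.
\end{claim}

\begin{proof}
Let $c^1,\ldots,c^s$ be heavy. Add private coordinates until every set has size $k+a$. There is room to do so, since the union $U$ of the resulting sets has size at most $s(k+a)-(s-1)k=k+sa\le n$.

Suppose first that the weight exceeds $(s-1)k$, and take $I\subseteq A_1$ of size $k-1$. There are $q>s$ codewords that agree with $c^1$ on $I$, so one of them is new. Adding it with the set $I$ raises the weight by $k-1$, to at least $sk$.

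Now suppose that the weight is $(s-1)k$, so that $|U|=k+sa$. Let $y$ agree with each $c^h$ on $A_h$, and let $F_h\supseteq A_h$ be the set of coordinates in $U$ where $c^h$ agrees with $y$. If some $k$-set $I\subseteq U$ lies in no $F_h$, then the codeword that agrees with $y$ on $I$ is new, and adding it with the set $I$ raises the weight by $k$.

It remains to rule out that every $k$-subset of $U$ lies in some $F_h$. By the MDS property it then lies in exactly one. In particular no $F_h$ equals $U$, because $s\ge2$ and every $F_h$ has at least $k$ elements. Fix $I_0\subseteq U$ of size $k-2$. The sets $F_h\setminus I_0$ with $I_0\subseteq F_h$ are proper subsets of $U\setminus I_0$ that cover each of its pairs exactly once. By the de Bruijn--Erd\H{o}s theorem \cite{dBE}, such a family has at least as many sets as there are points. Hence $s\ge2+sa$, which is false.
\end{proof}

It follows that no $s$ codewords are heavy for any $2\le s\le L+1$. Suppose that the code is not $j$-MDS. By Lemma~\ref{lem:pattern}(2), some $j+1$ distinct codewords fit a pattern of weight at least $jk$. Remove the private coordinates. Each set is then covered by its intersections with the other $j$ sets, so its size is at most $j(k-1)\le k+a$. These codewords are therefore heavy, a contradiction.
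\end{proof}

\section{Codes that are optimal at prescribed list sizes}\label{sec:construction}

The last proof indicates what a counterexample should look like. It should contain a bad list of $j+1$ codewords in which one codeword shares more than $\alpha_Ln$ coordinates with the others. We plant such lists in a code of constant dimension and complete it by generic rows. The work lies in showing that \emph{every} bad list of the resulting code, of any size, has such a codeword. For $j=2$, the planted list resembles the unbalanced triples used for field size bounds in \cite{BDG,AGL}.

\subsection{Completing a code by generic rows}

Let $Y$ be a $p\times n$ matrix of rank $p$ over a field $F$, and let $p<k\le n$. Let $X$ be a $(k-p)\times n$ matrix of independent indeterminates, and put $K=F(X)$. Let $P$ and $G$ be the row spaces of $Y$ and $X$ over $K$. Then $\mathcal C=P\oplus G$ has dimension $k$. The following lemma locates the cause of any bad list of $\mathcal C$ inside one coset of $P$.

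\begin{lemma}\label{lem:generic}
Suppose that distinct words $(c^h)_{h\in J}$ of $\mathcal C$, with $|J|\ge2$, fit a pattern of weight at least $k(|J|-1)$. Then there is $J'\subseteq J$ with $|J'|\ge2$ such that the words $(c^h)_{h\in J'}$ lie in one coset of $P$ and $\wt(J')>(k-p)(|J'|-1)$.
\end{lemma}

For $p=0$ the conclusion is impossible, so the lemma includes the known fact that generic linear codes are $L$-MDS \cite{BGM}. The proof uses stresses, a notion borrowed from rigidity theory; see \cite{Whi} for related generic rank results.

\begin{proof}
Let $\Omega$ be the space of tuples $(\omega^h)_{h\in J}$ of vectors in $K^n$ such that $\omega^h$ is supported on $A_h$ and $\sum_h\omega^h=0$. Then $\dim\Omega=\wt(J)$. A tuple $(z^h)$ fits the pattern if and only if $\sum_h\langle\omega^h,z^h\rangle=0$ for all $\omega\in\Omega$.

For $D\in\{\mathcal C,G\}$, call $\omega\in\Omega$ a \emph{$D$-stress} if every $\omega^h$ lies in $D^\perp$. The two kernels of the pairing $\Omega\times D^J\to K$ are the $D$-stresses and the fitting tuples in $D^J$. Computing its rank from both sides gives
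\begin{equation}\label{eq:rank}
\dim\{\text{$D$-stresses}\}=\wt(J)-|J|\dim D+\dim\{\text{fitting tuples in }D^J\}.
\end{equation}

\begin{claim}\label{claim:split}
Let $(z^h)\in D^J$ fit the pattern, and partition $J$ into classes according to the coset $z^h+P$. If the entries of a $D$-stress outside one class are replaced by zero, the result is a $D$-stress.
\end{claim}

\begin{proof}
Write $z^h=\mu^hY+\nu^hX$, where $\mu^h=0$ if $D=G$. The classes are the level sets of $h\mapsto\nu^h$. Apply the derivation $\partial=\partial/\partial X_{i,x}$ of $K$ entrywise. The tuple $(\partial z^h)$ still fits the pattern, and
$$\partial z^h=(\partial\mu^h)Y+(\partial\nu^h)X+\nu^h_i\mathbf 1_x,$$
where $\mathbf 1_x$ is the $x$th unit vector. The first two terms lie in $D$. Hence every $D$-stress $\omega$ satisfies
$$0=\sum_h\langle\omega^h,\partial z^h\rangle=\sum_h\nu^h_i\omega^h_x.$$
This holds for all $x$, so $(\nu^h_i\omega^h)_h$ is again a $D$-stress. By iterating and taking linear combinations, $(f(\nu^h)\omega^h)_h$ is a $D$-stress for every polynomial $f$ over $K$. Choose $f$ to be one on the given class and zero on the others.
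\end{proof}

The fitting tuples in $\mathcal C^J$ include the constant tuples and $(c^h)$, so they form a space of dimension at least $k+1$. By \eqref{eq:rank} there is a nonzero $\mathcal C$-stress. By Claim~\ref{claim:split} there is one supported on a single class of $(c^h)$, and it is also a $G$-stress.

Let $J'$ be a minimal subset of this class that supports a nonzero $G$-stress. Then $|J'|\ge2$, since the entries of a stress sum to zero. Apply Claim~\ref{claim:split} to the pattern restricted to $J'$, with $D=G$. By minimality, every fitting tuple in $G^{J'}$ is constant. Now \eqref{eq:rank} for $J'$ gives $1\le\wt(J')-(k-p)(|J'|-1)$.
\end{proof}

\subsection{The planted code}

Fix $R,m,T$ as in Theorem~\ref{thm:main} and a prime power $q$. Put $k=Rn$ and
$$T^+=T\cup\{m+1\},\qquad N=\{(j,i):j\in T^+,\ i\in[j]\},\qquad p=|N|.$$
The pairs with first entry $j$ form \emph{block $j$}. None of the constants below depends on $q$.

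\paragraph{Parameters.} For $j\in T^+$, let $L_j$ be the least integer $L\ge j$ outside $T$. By \eqref{eq:hyp} we have $\alpha_{L_j}<jR$, and if $j\in T$ then also $\alpha_{L_j}<\alpha_j$. We can therefore fix numbers $u_j$ with
$$R<\alpha_{L_j}<u_j<\min\{jR,1\},\qquad\text{and } u_j<\alpha_j\text{ if }j\in T.$$
Choose offsets $0\le s_j<1-u_j$ such that the $p$ numbers $s_{(j,i)}=s_j+(i-1)\frac{u_j-R}{j-1}$ are distinct. Next, take $\gamma>0$ small in terms of these choices, put $\Lambda=(2/\gamma)^p$ and $\beta=\gamma/(4p\Lambda)$, and take $n$ large. Let $g=\gamma n+O(1)$ and $b=\beta n+O(1)$ be multiples of $p!$.

For $\tau\in N$, let $B_\tau$ be the interval of $k-g$ integers that starts at $\lfloor s_\tau n\rfloor+1$, and put $U_j=\bigcup_iB_{(j,i)}$. Since $\frac{u_j-R}{j-1}<R$, consecutive intervals of a block overlap when $\gamma$ is small. Hence $|U_j|=(u_j-\gamma)n+O(1)$. The intervals leave a positive fraction of $[n]$ uncovered, independently of $\gamma$. In the uncovered part choose disjoint sets $Z_j$, $j\in T^+$, with
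$$|Z_j|=\frac{jg+b}{j-1},\qquad\text{so that } g<|Z_j|\le3g,$$
and put $Z=\bigcup_jZ_j$. For small $\gamma$ and large $n$ we have
\begin{align}
&|B_\tau\setminus B_{\tau'}|\ge4pg&&\text{for }\tau\ne\tau',\label{eq:sep}\\
&|U_j|-g>\lceil\alpha_{L_j}n\rceil&&\text{for }j\in T^+,\label{eq:big}\\
&\max\{|U_j|,\,k+2g\}\le\alpha_jn&&\text{for }j\in T,\label{eq:small}\\
&(b+p)\Lambda+p\Lambda^3<g/p,\qquad g-2p\ge\gamma n/2.\label{eq:scales}
\end{align}

\paragraph{The matrix.} Let $Y$ be the following $N\times[n]$ matrix. The entry $Y_{\tau,x}$ is zero if $x\in B_\tau$. For each $x\in Z_j$, the entries of column $x$ in block $j$ are all equal to one new indeterminate. Every other entry is an indeterminate of its own. Let $F$ be the field generated over $\F_q$ by these indeterminates, and let $K=F(X)$ as before.

Let $(e_\tau)$ be the standard basis of $K^N$. Let $Q_j$ be the span of the basis vectors in block $j$, and let $H_j\subset Q_j$ consist of the vectors with coordinate sum zero. Define
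$$W_x=\begin{cases}\spn\{e_\tau:x\in B_\tau\}&x\notin Z,\\ H_j&x\in Z_j.\end{cases}$$
If $v\in W_x$ then $(vY)_x=0$ by design. We call $x$ an \emph{accidental zero} of $v$ if $(vY)_x=0$ but $v\notin W_x$.

\begin{lemma}\label{lem:zeros}
Every $v\in K^N$ has at most $p$ accidental zeros. If $v\ne0$, then $vY$ has at most $k-g+p$ zeros. In particular, $Y$ has rank $p$.
\end{lemma}

\begin{proof}
An accidental zero $x$ is a nontrivial linear relation, over $\F_q(v)$, among the indeterminates of column $x$. It expresses one of them through $v$ and the others. Different columns have disjoint sets of indeterminates. So if $Y$ has $\theta$ indeterminates and $v$ has $z$ accidental zeros, then $F$ lies in a field generated over $\F_q$ by $p+\theta-z$ elements. Comparing transcendence degrees gives $z\le p$.

If $v$ has a single nonzero entry $v_\tau$, then $v\in W_x$ only for the $k-g$ coordinates $x\in B_\tau$. If it has two nonzero entries $v_\tau,v_{\tau'}$, then $v\in W_x$ only for $x$ in $B_\tau\cap B_{\tau'}$ or in at most one $Z_j$. By \eqref{eq:sep} there are again at most $k-g$ such coordinates.
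\end{proof}

For a subspace $V\subseteq K^N$ define
$$\delta(V)=(k+b)\dim V-\sum_{x\in[n]}\dim(V\cap W_x).$$

\begin{lemma}\label{lem:subspace}
Every subspace has $\delta(V)\ge0$. If $\delta(V)<g/p$, then $V$ is a (possibly empty) sum of some of the spaces $Q_j$.
\end{lemma}

\begin{proof}
Suppose first that $V$ is not spanned by standard basis vectors. Take a reduced echelon basis $(v^\tau)_{\tau\in\Pi}$ of $V$, where $\Pi\subseteq N$ is the set of pivots. For $x\notin Z$,
$$V\cap W_x\subseteq\spn\{v^\tau:\tau\in\Pi,\ x\in B_\tau\}.$$
Some $v^\tau$ has a nonzero entry at a position $\tau'\notin\Pi$, and the inclusion is strict for all $x\in B_\tau\setminus B_{\tau'}$. By \eqref{eq:sep}, the coordinates outside $Z$ contribute at most $(k-g)\dim V-4pg$ to the sum. Those in $Z$ contribute at most $\sum_j3g(j-1)\le3pg$. Hence $\delta(V)\ge pg$.

Now let $V$ be spanned by standard basis vectors, $d_j$ of them from block $j$. Then
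$$\delta(V)=\sum_{j:\,d_j\ge1}f_j(d_j),\qquad\text{where } f_j(d)=(g+b)d-|Z_j|(d-1).$$
The function $f_j$ is affine, with $f_j(1)=g+b$ and $f_j(j)=(j-1)b\ge0$. So $f_j(d)\ge g/(j-1)\ge g/p$ for $1\le d<j$, and both assertions follow.
\end{proof}

\subsection{Every bad list is unbalanced}

Let $\mathcal C=P\oplus G$ be the generic completion of the row space $P$ of $Y$. The next proposition places no restriction on the size of the list.

\begin{proposition}\label{prop:key}
Suppose that distinct words $(c^h)_{h\in J}$ of $\mathcal C$, with $|J|\ge2$, fit a pattern $(A_h)$ of weight at least $k(|J|-1)$. Then there are $j\in T^+$ and $o\in J$ such that $j\le|J|-1$ and $|A_o|\ge|U_j|-g$.
\end{proposition}

\begin{proof}
We pass to a sublist of bounded size in $P$, then to an affinely independent sublist, and finally find $o$ in it.

\vspace{0.2cm}
{\bf A bounded sublist:} Let $J'$ be a minimal set satisfying the conclusion of Lemma~\ref{lem:generic}. Removing $h$ lowers the weight by at most $|A_h|$, and singletons have weight zero. So minimality gives $|A_h|>k-p$ for all $h\in J'$. After a translation we may write $c^h=v^hY$ for $h\in J'$, with distinct $v^h\in K^N$.

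We bound $|J'|$ by the pruning argument of \cite{KRSW}. Call a sequence of $p$ coordinates \emph{determining} if no nonzero word of $P$ vanishes on all of them. By Lemma~\ref{lem:zeros}, each nonzero word of $P$ is nonzero on at least $g-2p$ coordinates of $A_h$. Choose coordinates from $A_h$ one at a time, each lowering the dimension of the space of words of $P$ that vanish on the chosen coordinates. This gives at least $(g-2p)^p$ determining sequences in $A_h$. No determining sequence lies in two of the sets, since the words are distinct. By \eqref{eq:scales},
$$|J'|\le\Big(\frac{n}{g-2p}\Big)^p\le\Lambda.$$

Delete from all the sets the accidental zeros of the differences $v^h-v^{h'}$. There are at most $p\Lambda^2$ of them, so $\wt(J')$ drops by at most $p\Lambda^3$. From now on $A_h$, $E_x$ and $\wt$ refer to this smaller pattern on $J'$. For $I\subseteq J'$ let $V_I$ be the span of the differences $v^h-v^{h'}$ with $h,h'\in I$. The deletion ensures that $V_{E_x\cap I}\subseteq V_I\cap W_x$. For nonempty $I$ put
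$$\Phi(I)=(k+b)(|I|-1)-\wt(I).$$
By \eqref{eq:scales}, $\Phi(J')\le(b+p)\Lambda+p\Lambda^3<g/p$.

\vspace{0.2cm}
{\bf An affinely independent sublist:} We partition a list along a flag, as Chen and Zhang do in \cite{CZ}. Let $I\subseteq J'$ with $|I|\ge2$, and put $d=\dim V_I\ge1$. Choose $d+1$ affinely independent points among $(v^h)_{h\in I}$, and let $\mathcal F_i$ be the affine hull of the first $i+1$ of them, with $\mathcal F_{-1}=\emptyset$. The sets $I_i=\{h\in I:v^h\in\mathcal F_i\setminus\mathcal F_{i-1}\}$, $0\le i\le d$, partition $I$ into nonempty parts.

Points taken from distinct parts are affinely independent, so $E_x$ meets at most $1+\dim V_{E_x\cap I}$ parts. Therefore $\wt(I)\le\sum_x\dim V_{E_x\cap I}+\sum_i\wt(I_i)$. Since $|I|-1=d+\sum_i(|I_i|-1)$, this gives
\begin{equation}\label{eq:flag}
\Phi(I)\ge\delta(V_I)+\sum_{x\in[n]}\big(\dim(V_I\cap W_x)-\dim V_{E_x\cap I}\big)+\sum_{i=0}^d\Phi(I_i).
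\end{equation}
Singletons have $\Phi=0$. By Lemma~\ref{lem:subspace} and induction on $|I|$, every term on the right is nonnegative.

Now let $I\subseteq J'$ be minimal subject to $|I|\ge2$ and $\Phi(I)<g/p$. Inequality \eqref{eq:flag} has three consequences.
\begin{itemize}
\item Every $I_i$ is a singleton, since $\Phi(I_i)\le\Phi(I)$. So the points $(v^h)_{h\in I}$ are affinely independent.
\item We have $\delta(V_I)<g/p$. By Lemma~\ref{lem:subspace}, $V_I$ contains some $Q_j$, and so $j\le|I|-1\le|J|-1$.
\item We have $V_{E_x\cap I}=V_I\cap W_x$ for all but at most $g$ coordinates $x$. Call the coordinates with equality \emph{good}.
\end{itemize}

{\bf The large set:} By affine independence, each vector of $V_I$ has a unique expression $\sum_{h\in I}\lambda_hv^h$ with $\sum_h\lambda_h=0$. For $E\subseteq I$, the vector lies in $V_E$ if and only if $\lambda_h=0$ for all $h\notin E$.

Since $|Z_j|>g$, there is a good $x_0\in Z_j$. The set $E=E_{x_0}\cap I$ satisfies $V_E=H_j$. As $e_{(j,1)}\notin H_j$, some $o\in I\setminus E$ has a nonzero coefficient in the expression of $e_{(j,1)}$. The differences $e_{(j,i)}-e_{(j,1)}$ lie in $V_E$, so $o$ has this same nonzero coefficient in every $e_{(j,i)}$.

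Finally, let $x\in U_j$ be good, say $x\in B_{(j,i)}$. Then $e_{(j,i)}\in V_I\cap W_x=V_{E_x\cap I}$, which forces $o\in E_x$. Thus $A_o$ contains every good coordinate of $U_j$, and $|A_o|\ge|U_j|-g$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first move from $K$ to $\F_q$. Let $\Gamma$ be the generator matrix of $\mathcal C$ formed by $Y$ and $X$. For a given pattern, the condition that $(z^h\Gamma)_h$ fits it is a homogeneous linear system in the messages $z^h$, with polynomial coefficients. For $\Gamma$, and for the system of each pattern on at most $2^n$ indices, choose a nonzero minor of the largest possible order. The product of these minors is a nonzero polynomial over $\F_q$ whose degree is bounded in terms of $n$. If $q\ge q_0(n)$, some substitution of elements of $\F_q$ keeps it nonzero. Let $C$ be the resulting $[n,k]_q$ code.

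The substitution preserves the rank of each system. By Cramer's rule, each solution over $\F_q$ is the specialization of a solution over $K$, and distinct messages lift to distinct messages. Hence Proposition~\ref{prop:key} holds for $C$ whenever $|J|\le2^n$.

If $C$ were not $i$-MDS for some $i\le m$, then Lemma~\ref{lem:pattern}(2) and Proposition~\ref{prop:key} would give some $j\in T^+$ with $j\le m$. There is none, so $C$ is $i$-MDS for all $i\le m$. In particular it is MDS.

Let $L\notin T$, and suppose that $L+1$ distinct codewords lie in a ball of radius $r_Ln$. For each of them choose a set of $\lceil\alpha_Ln\rceil$ coordinates on which it agrees with the center. These sets have more than $k$ elements, so they are distinct and $L+1\le2^n$. Their weight is at least $(L+1)\alpha_Ln-n=Lk$. Proposition~\ref{prop:key} gives $j\in T^+$ with $j\le L$ and $\lceil\alpha_Ln\rceil\ge|U_j|-g$. But then $L\ge L_j$, so $\alpha_L\le\alpha_{L_j}$, contradicting \eqref{eq:big}. This proves (2).

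It remains to exhibit the bad lists. For $j\in T^+$, let $c^0=0$ and let $c^1,\ldots,c^j\in C$ be the rows in block $j$. They are distinct, and they fit the pattern
\begin{equation}\label{eq:planted}
A_0=U_j,\qquad A_i=B_{(j,i)}\cup Z_j\quad(i\in[j]),
\end{equation}
whose weight is $j(k-g)+(j-1)|Z_j|=jk+b$. By Lemma~\ref{lem:pattern}(2), $C$ is not $j$-MDS. The case $j=m+1$ completes (1). If $j\in T$, then by \eqref{eq:small} all the sets in \eqref{eq:planted} have size at most $\alpha_jn$. By Lemma~\ref{lem:pattern}(1), the words lie in a ball of radius $\lceil r_jn-\frac{b}{j+1}\rceil$. This proves (3) with $\eta=\beta/(2p+2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classification}]
The condition is necessary by Theorem~\ref{thm:inherit}. Suppose that $S$ satisfies it. If $S$ is empty, take any code that is not MDS and use Theorem~\ref{thm:known}. Otherwise $1\in S$. Let $m$ be the largest integer with $[m]\subseteq S$, choose $M'>M$ with $\alpha_{M'}<2R$, and put $T=[M']\setminus S$.

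We check \eqref{eq:hyp}. For $L>M'$ it holds by the choice of $M'$. If $L\in S$ and $L>m$, then $m+1<L$ and $m+1\notin S$, so the condition on $S$ gives $(m+1)R>\alpha_L$. Theorem~\ref{thm:main} now provides the code.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
For $j=L$, inequality \eqref{eq:threshold} reads $R\le1/L^2$. In this range Theorem~\ref{thm:inherit} shows that an $L$-optimal code is $j$-MDS for all $j\le L$. The latter property is equivalent to the dual being $\mathrm{MDS}(L+1)$ \cite[Theorem 1.12]{BGM}. It includes being $L$-MDS, which in turn implies being $L$-optimal. If $R>1/L^2$, apply Theorem~\ref{thm:main} with $m=L-1$ and $T=\emptyset$.
\end{proof}

\section{Nonlinear codes have the same threshold}\label{sec:general}

As observed in \cite{GST}, one added codeword can destroy the minimum distance of a nonlinear code while barely changing its list size. We therefore pass to a subcode, by a deletion argument modeled on \cite[Theorem 6.1]{GST}.

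\begin{theorem}\label{thm:general}
Fix $R\in(0,1)$ and $L\ge1$. Let $C\subseteq[q]^n$ range over a sequence of $(r_L-o(1),L)$ list-decodable codes of rate $R+o(1)$, with $n\to\infty$ and $q\to\infty$. Then $C$ has a subcode of size $(1-o(1))|C|$ that is $(r_j-o(1),j)$ average-radius list-decodable for every $j\le L$ with $jR\le\alpha_L$.
\end{theorem}

\begin{proof}
Choose an integer $t=r_Ln+o(n)$ such that no ball of radius $t$ contains $L+1$ codewords. Since $q\to\infty$, there is an integer $\kappa=Rn+o(n)$ small enough that
$$q^\kappa\le4^{-n}|C|\qquad\text{and}\qquad\Delta:=L(n-\kappa)-(L+1)t\ge0.$$
Note that $\Delta=o(n)$. Delete a codeword $c$ if, for some set $I$ of $\kappa$ coordinates, at most $L$ words of $C$ agree with $c$ on $I$. At most $L2^nq^\kappa=o(|C|)$ words are deleted. Let $C'$ be the remaining subcode.

\begin{claim}\label{claim:general}
Let $1\le j\le L$. If $j+1$ distinct words of $C'$ fit a pattern whose sets have size at most $n-t$, then its weight is less than $j\kappa+\Delta$.
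\end{claim}

\begin{proof}
Suppose not. The weight is at most the total size of any $j$ of the sets, so some $A_h$ contains a set $I$ of size $\kappa$. More than $L$ words of $C$ agree with $c^h$ on $I$, and at least $L-j$ of them are not in the list. Add $L-j$ of these, each with the set $I$. The new pattern has weight at least $L\kappa+\Delta=Ln-(L+1)t$. By Lemma~\ref{lem:pattern}(1), this contradicts the choice of $t$.
\end{proof}

Since $R<\alpha_L$, we have $\kappa+\Delta\le n-t$ for large $n$. So the claim with $j=1$ shows that distinct words of $C'$ agree on fewer than $\kappa+\Delta$ coordinates.

Now let $j\le L$ with $jR\le\alpha_L$, and let $j+1$ distinct words of $C'$ fit a pattern. Once the private coordinates are removed, each set has size at most $j(\kappa+\Delta)\le n-t+o(n)$. Trimming the sets to size at most $n-t$ lowers the weight by $o(n)$. By Claim~\ref{claim:general}, the original weight is at most $jRn+o(n)$. By Lemma~\ref{lem:pattern}(2), the distances from any $y$ to these words sum to at least $j(1-R)n-o(n)=(j+1)(r_j-o(1))n$.
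\end{proof}

For $j<L$ the condition $jR\le\alpha_L$ cannot be weakened, even if we ask only for a subcode of constant density.

\begin{proposition}\label{prop:dense}
Let $R\in(0,1)$ be rational, and let $2\le j<L$ with $jR>\alpha_L$. There is $\eta>0$ such that for every $\rho>0$, all large $n$ with $Rn\in\mathbb N$ and all prime powers $q\ge q_0(n,\rho)$, some $L$-optimal $[n,Rn]_q$ code $C$ has no $(r_j-\eta,j)$ list-decodable subset of size at least $\rho|C|$.
\end{proposition}

\begin{proof}
Take the code constructed for Theorem~\ref{thm:main} with $m=j-1$ and $T=\{j,\ldots,L-1\}$, and let $c^1,\ldots,c^j$ be the rows in block $j$. We use the corners theorem, a standard consequence of the hypergraph removal lemma \cite{Gow,NRS,RS}: if a finite abelian group $A$ is large in terms of $j$ and $\rho$, then every subset of $A^j$ of density at least $\rho$ contains, for some $\lambda\ne0$, a point together with the $j$ points obtained by adding $\lambda$ to one of its coordinates.

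A subset of $C$ of density at least $\rho$ has density at least $\rho$ in some coset of $\spn\{c^1,\ldots,c^j\}\cong\F_q^j$. So it contains words $c,c+\lambda c^1,\ldots,c+\lambda c^j$ with $\lambda\ne0$. These fit the pattern \eqref{eq:planted}, and hence lie in a ball of radius $(r_j-\eta)n$.
\end{proof}

{\small
\begin{thebibliography}{KRSW18}

\bibitem[AGL23]{AGL}
O.~Alrabiah, V.~Guruswami and R.~Li.
AG codes have no list-decoding friends: Approaching the generalized Singleton bound requires exponential alphabets.
arXiv:2308.13424.

\bibitem[BDG22]{BDG}
J.~Brakensiek, M.~Dhar and S.~Gopi.
Improved field size bounds for higher order MDS codes.
arXiv:2212.11262.

\bibitem[BGM22]{BGM}
J.~Brakensiek, S.~Gopi and V.~Makam.
Generic Reed--Solomon codes achieve list-decoding capacity.
arXiv:2206.05256.

\bibitem[CZ25]{CZ}
Y.~Chen and Z.~Zhang.
Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds.
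In \emph{Proc.\ STOC}, 2025.

\bibitem[dBE48]{dBE}
N.~G.~de Bruijn and P.~Erd\H{o}s.
On a combinatorial problem.
\emph{Indag.\ Math.}, 10, 1948.

\bibitem[Gow07]{Gow}
W.~T.~Gowers.
Hypergraph regularity and the multidimensional Szemer\'edi theorem.
\emph{Ann.\ of Math.}, 166, 2007.

\bibitem[GST21]{GST}
E.~Goldberg, C.~Shangguan and I.~Tamo.
Singleton-type bounds for list-decoding and list-recovery, and related results.
arXiv:2112.05592.

\bibitem[KRSW18]{KRSW}
S.~Kopparty, N.~Ron-Zewi, S.~Saraf and M.~Wootters.
Improved decoding of folded Reed--Solomon and multiplicity codes.
In \emph{Proc.\ FOCS}, 2018.

\bibitem[NRS06]{NRS}
B.~Nagle, V.~R\"odl and M.~Schacht.
The counting lemma for regular $k$-uniform hypergraphs.
\emph{Random Structures Algorithms}, 28, 2006.

\bibitem[Rot21]{Roth}
R.~M.~Roth.
Higher-order MDS codes.
arXiv:2111.03210.

\bibitem[RS04]{RS}
V.~R\"odl and J.~Skokan.
Regularity lemma for $k$-uniform hypergraphs.
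\emph{Random Structures Algorithms}, 25, 2004.

\bibitem[ST20]{ST}
C.~Shangguan and I.~Tamo.
Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson radius.
In \emph{Proc.\ STOC}, 2020.

\bibitem[Whi89]{Whi}
W.~Whiteley.
A matroid on hypergraphs, with applications in scene analysis and geometry.
\emph{Discrete Comput.\ Geom.}, 4, 1989.

\end{thebibliography}}

\end{document}
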